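# Adaptive control of Markov processes without geometric ergodicity, and the optimal failure exponent for regular models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled Markov process on a locally compact space depends on an unknown parameter from a compact set. Duncan, Pasik-Duncan and Stettner showed that a control fixed after a finite learning period is almost optimal outside an event of exponentially small probability. They used a Lyapunov condition of Donsker–Varadhan type and did not determine the best exponent. Here exponential decay is obtained for weak Feller models in which finitely many continuous, almost optimal controls obey the ergodic theorem and have uniformly integrable return times to a compact set. An attainable exponent per unit of mean learning time is given by a relative entropy formula. The formula is shown to be optimal at every parameter value under a Foster drift condition, uniqueness of invariant measures, and continuity and moment conditions on the transition densities. In this class a deterministic learning time may allow only polynomial decay.

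*Key words and phrases:* adaptive control, ergodic cost, failure exponent, relative entropy.

## 1. Introduction

Let $(x_i)$ be a controlled Markov process on a locally compact separable metric space $E$, with transition operator $P^{\alpha,v_i}(x_i,\cdot)$ at time $i$. The control $v_i$ and the unknown parameter $\alpha$ belong to compact metric spaces $U$ and $A$. For a bounded continuous function $c$, the aim is to minimize
$$\limsup_{m\to\infty}m^{-1}\sum_{i<m}c(x_i,v_i).\tag{1}$$
The optimal value is denoted by $\lambda(\alpha)$. The strategies considered here learn until a stopping time $\tau$ and then use one Markov control $\hat u$ forever. Such a strategy *fails* if $\hat u$ is not $\varepsilon$-optimal.

The main theorem of Duncan, Pasik-Duncan and Stettner [6, Theorem 7] concerns a strategy of this kind. Each of $r$ controls is tried for $n$ steps, the process is returned to a compact set $W$ after each trial, and the control with the least observed cost is kept. For some $p>0$ and large $n$, the probability of success is at least $(1-e^{-np})^r$. Among the assumptions (A1)–(A4) of that theorem, the Lyapunov condition (A2) forces the return times to large compact sets to have exponential moments.

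In this paper (A2) is replaced by a condition that involves no rate of recurrence, and the best exponent is identified. The exponent is allowed to be a continuous function $p:A\to(0,\infty)$. A sequence of strategies $(\tau_n,\hat u_n)$ is called *$p$-reliable* if
$$\mathbb P^\beta_x\{\hat u_n\text{ is not }\varepsilon\text{-optimal for }\beta\}\le e^{-np(\beta)}\qquad(n\ge1,\ \beta\in A,\ x\in W).\tag{2}$$
The results are stated in terms of a relative entropy rate $\Gamma_p(\alpha)$, defined in (8).

1. Suppose that the model is weak Feller and that finitely many continuous controls achieve an accuracy $\varepsilon_0<\varepsilon$, obey the ergodic theorem, and have uniformly integrable return times to $W$. This follows from (A1)–(A4), after enlarging $W$. Then $\min_A\Gamma_p>0$, and one $p$-reliable sequence satisfies $\limsup_n\mathbb E^\alpha_x\tau_n/n\le1/\Gamma_p(\alpha)$ for all $\alpha$ (Theorem 2). Some positive exponent is attained by comparing observed costs only (Theorem 1).

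2. Suppose in addition that a Foster drift condition holds, that invariant measures are unique, and that there are transition densities satisfying continuity and second moment conditions. Then, with all continuous Markov controls available for learning, the constant $1/\Gamma_p(\alpha)$ cannot be improved at any $\alpha$ by any strategy with any Markov final control. An exponent $p$ is attainable in mean time $(1+o(1))n$ if and only if $\Gamma_p\ge1$ on $A$ (Corollary 1). Both models of [6] are covered.

3. In one model of the latter class, the strategy of [6] and all strategies with a deterministic learning time have at best polynomially small failure probability (Model III).

The optimality statements are asymptotic and concern mean learning time. The optimal strategy uses the family of transition operators, and nothing is claimed about its computational cost.

Max–min entropy formulas of this type go back to Chernoff [3]. For independent observations, exact constants are known with one correct answer [8, 5], finitely many [4], and infinitely many [13]. Asymptotically optimal tests for finite Markov chains are given in [12, 15]. For finite discounted models with a unique optimal policy, [1] gives a lower bound and a procedure that comes within a factor of two of it if an optimization oracle is available; the $\varepsilon$-optimal case is left open there. Worst case orders for finite average reward models are obtained in [16]. General state spaces are treated in [9], but for the regret criterion. To the author's knowledge, the exact constant for the present problem has not been found before on a general state space.

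Several ideas are borrowed. The use of medians is classical [10], and so is the choice of a design from a pilot sample [11]. The covering argument with continuous test functions is due to Donsker and Varadhan; it is used in [6] and, for sequential tests, in [14]. The lower bound adapts the arguments of [4, 13]. The topology on Markov controls is essentially that of [2].

Section 2 contains a uniform law of large numbers, which replaces the large deviation estimates of [6]. The two strategies are constructed in Sections 3 and 4. The lower bound is proved in Section 5. In Section 6 the bounds are shown to coincide for models with densities, and three models are discussed.

The following notation is used.

- $C(X)$ is the space of bounded continuous functions on $X$, and $\mathcal P(X)$ is the space of probability measures with the weak topology. Integrals are written $\mu(g)$.
- $Z=E\times U\times E$, $z_i=(x_i,v_i,x_{i+1})$, $L_m=m^{-1}\sum_{i<m}\delta_{z_i}$ and $S_m=m^{-1}\sum_{i<m}\delta_{(x_i,v_i)}$.
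- For $\mu\in\mathcal P(E\times U)$, the measure $\mu(dx,dv)P^{\alpha,v}(x,dy)$ is denoted by $\mu\otimes P^\alpha$, and its last marginal by $\mu P^\alpha$.
- $\mathcal F_i$ is generated by $x_0,v_0,\dots,v_{i-1},x_i$ and an auxiliary random variable whose law does not depend on $\alpha$. A strategy draws $v_i$ from an $\mathcal F_i$-measurable distribution. The time $\tau$ is almost surely finite, and $\hat u$ is $\mathcal F_\tau$-measurable.
- A *Markov control* is a Borel map $w:E\to\mathcal P(U)$, and $P^{\alpha,w}$ is its transition operator. Control functions $E\to U$ are a special case.

## 2. Uniform convergence of empirical distributions

The first assumption is (A1) of [6].

**(C1)** For $h\in C(E)$, the function $(\alpha,x,v)\mapsto P^{\alpha,v}h(x)$ is continuous.

It follows that $\int g(x,v,y)P^{\alpha,v}(x,dy)$ is continuous in $(\alpha,x,v)$ for $g\in C(Z)$.

Fix a nonempty compact set $W\subset E$, and let $T=\min\{i\ge1:x_i\in W\}$. A continuous Markov control $w$ is called *ergodic* if it has the following two properties.

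**(E1)** For each $\alpha$ there is $\pi^w_\alpha\in\mathcal P(E)$ such that $m^{-1}\sum_{i<m}\delta_{x_i}\to\pi^w_\alpha$ almost surely, from every initial state.

**(E2)** $\theta(l):=\sup_{\alpha\in A}\sup_{x\in W}\mathbb E^{\alpha,w}_x(T-l)^+\to0$ as $l\to\infty$.

By (C1), the measure $\pi^w_\alpha$ is invariant for $P^{\alpha,w}$. Integrating (E1) shows that there is no other invariant probability measure. Put
$$\mu^w_\alpha=\pi^w_\alpha\otimes w,\qquad \nu^w_\alpha=\mu^w_\alpha\otimes P^\alpha,\qquad J(\alpha,w)=\mu^w_\alpha(c).$$
By (E1) and the strong law for bounded martingale differences, the cost (1) of $w$ equals $J(\alpha,w)$ almost surely.

A *$w$-block of length $m$* starts in $W$ and uses $w$ until $T(m)=\min\{i\ge m:x_i\in W\}$. Its first $m$ steps are called *recorded*.

**Lemma 1.** *Assume (C1), and let $w$ be ergodic. Then $\alpha\mapsto\nu^w_\alpha$ is continuous. Moreover, for $g\in C(A\times Z)$, uniformly in $\alpha\in A$ and $x\in W$,*
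$$\mathbb E^{\alpha,w}_x\sup_{\beta\in A}\big|L_m(g(\beta,\cdot))-\nu^w_\alpha(g(\beta,\cdot))\big|\to0,\qquad m^{-1}\mathbb E^{\alpha,w}_xT(m)\to1.\tag{3}$$

*Proof.* Given $\eta>0$, choose $l$ with $\theta(l)\le\eta$. The law of each $x_i$ is continuous in $(\alpha,x)$. Hence there is a compact set $Q$ with $\sum_{i<l}\mathbb P^{\alpha,w}_x\{x_i\notin Q\}\le\eta$ on $A\times W$. The mean time spent outside $Q$ between two consecutive visits to $W$ is then at most $2\eta$. Summing over the visits to $W$ gives
$$\mathbb E^{\alpha,w}_x\sum_{i\le m}1\{x_i\notin Q\}\le2\eta(m+1).$$
Thus the measures $\mathbb E^{\alpha,w}_xL_m$, for $\alpha\in A$, $x\in W$ and $m\ge1$, are tight. Consequently, the laws of $L_m$ are tight on $\mathcal P(Z)$.

Let $m_j\to\infty$ and $\alpha_j\to\alpha$, and take arbitrary initial states in $W$. For $f\in C(Z)$, the function
$$\bar f(\alpha,x)=\iint f(x,v,y)P^{\alpha,v}(x,dy)\,w(dv|x)$$
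is bounded and continuous. Under $\alpha_j$, the quantity $L_{m_j}(f-\bar f(\alpha_j,\cdot))$ is an average of bounded martingale differences, so it tends to $0$ in probability. By tightness and uniform convergence on compact sets, $\bar f(\alpha_j,\cdot)$ may be replaced by $\bar f(\alpha,\cdot)$. Also, the first and last marginals of $L_m$ differ by at most $2/m$ in variation.

Let $f$ run through a countable determining class. It follows that every limit law of $L_{m_j}$ is carried by measures $\pi\otimes w\otimes P^\alpha$ with $\pi$ invariant. Therefore
$$L_{m_j}\to\nu^w_\alpha\quad\text{in probability under }\alpha_j.\tag{4}$$

Given $\alpha_j\to\alpha$, apply (4) with a constant parameter to choose $m_j\ge j$ such that, under $\alpha_j$, the measure $L_{m_j}$ is within distance $1/j$ of $\nu^w_{\alpha_j}$ with probability at least $1/2$. A second application of (4) gives $\nu^w_{\alpha_j}\to\nu^w_\alpha$.

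The map that sends $\nu$ to the function $\beta\mapsto\nu(g(\beta,\cdot))$ is bounded and continuous from $\mathcal P(Z)$ to $C(A)$. Hence (4), the continuity just proved, and the compactness of $A$ give the first limit in (3).

Finally, let $T^{(i)}$ be the time from $i$ to the next visit to $W$. Considering the last visit before $m$ gives
$$T(m)-m\le l+\sum_{i<m}1\{x_i\in W\}(T^{(i)}-l)^+.$$
The mean of the right side is at most $l+m\theta(l)$. Since $l$ is arbitrary, the second limit follows. ∎

A sufficient condition for (E2) is the following drift condition. It is not assumed in Sections 3 and 4.

**(C2)** There are a constant $b$, a Borel function $V\ge0$ on $A\times E$ that is bounded on compact sets, and a function $\varphi:E\to[1,\infty)$ with compact level sets $\{\varphi\le R\}$, such that for all $\alpha,x,v$,
$$\int V(\alpha,y)P^{\alpha,v}(x,dy)\le V(\alpha,x)-\varphi(x)+b.$$

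For every strategy and every bounded stopping time $t$, this condition gives
$$\mathbb E^\alpha_x\sum_{i<t}(\varphi(x_i)-b)\le V(\alpha,x).\tag{5}$$

For comparison, (A2) of [6] requires a continuous $\psi\ge1$ such that $\int\psi(\alpha,y)P^{\alpha,v}(x,dy)$ is bounded on compact sets and the function
$$\varkappa(x)=\inf_{\alpha,v}\frac{\psi(\alpha,x)}{\int\psi(\alpha,y)P^{\alpha,v}(x,dy)}$$
has compact level sets. Assumption (A3) requires each continuous control function to have a unique invariant probability measure, continuous in $\alpha$.

**Lemma 2.** (i) *If (C2) holds and $W\supset\{\varphi\le b+1\}$, then every Markov control satisfies (E2).*

(ii) *Assumptions (A1)–(A3) of [6] imply (C2). For $W$ as in (i), they imply that every continuous control function is ergodic.*

*Proof.* (i) Applying (5) to $T\wedge l$ and letting $l\to\infty$ gives $\mathbb E^\alpha_xT\le V(\alpha,x)+b$ for all $x$. By (5) again, $\mathbb E^\alpha_x\sum_{i<T}\varphi(x_i)$ is bounded on $A\times W$ by a constant $C$. Let $C_R$ bound $V+b$ on $A\times\{\varphi\le R\}$.

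The variable $(T-l)^+$ counts the times $i$ with $l\le i<T$. For $x\in W$, those with $\varphi(x_i)>R$ contribute at most $C/R$ to its mean. The others contribute at most $C_R\mathbb P^\alpha_x\{T>l\}$, by the strong Markov property at the first of them. Thus $\theta(l)\le C/R+CC_R/l$. Let $l\to\infty$ and then $R\to\infty$.

(ii) The function $\varkappa$ is bounded away from zero on the compact set $\{\varkappa\le1\}$, so $\varrho=\inf\varkappa>0$. Jensen's inequality gives (C2) with
$$V=\log\psi,\qquad\varphi=1+\log(\varkappa/\varrho),\qquad b=1-\log\varrho.$$
The process $\psi(\alpha,x_m)\prod_{i<m}\varkappa(x_i)$ is a nonnegative supermartingale and is therefore almost surely bounded. Hence $\limsup_mS_m(\varphi)\le b$, and the empirical distributions of the states are almost surely tight. By (C1) and the strong law for bounded martingale differences, their limit points are invariant. Now (A3) gives (E1). ∎

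**Remark 1.** Suppose that $E$ is countable and discrete and that the chain is irreducible under a control function $u$ for each $\alpha$. Then (A1) and (A3) alone make $u$ ergodic. Property (E1) is the usual ergodic theorem. For (E2), Kac's formula gives $\sum_{x\in W}\pi^u_\alpha(x)\mathbb E^{\alpha,u}_xT=1$, with positive continuous weights $\pi^u_\alpha(x)$. Each $\mathbb E^{\alpha,u}_xT$ is the increasing limit of the continuous functions $\mathbb E^{\alpha,u}_x(T\wedge l)$. It is thus lower semicontinuous in $\alpha$, and by Kac's formula it is continuous. Dini's theorem now gives (E2).

## 3. Adaptive control with medians of observed costs

The following assumption is made.

**(C3)** There are $\varepsilon_0\ge0$ and ergodic controls $u_1,\dots,u_r$ such that $\min_iJ(\alpha,u_i)\le\lambda(\alpha)+\varepsilon_0$ for all $\alpha\in A$.

Assumption (A4) of [6] supplies a finite family of continuous control functions for each accuracy. By Lemma 2, assumptions (A1)–(A4) therefore imply (C1) and (C3), for every $\varepsilon_0>0$ and every sufficiently large compact $W$. No property of $\lambda$ other than (C3) is used in Sections 3–5.

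**Theorem 1.** *Assume (C1) and (C3), and let $\eta>0$. There is an integer $m$ such that the following holds for every odd $N$, every $\alpha\in A$ and every $x\in W$. For $i=1,\dots,r$ in turn, run $N$ consecutive $u_i$-blocks of length $m$, and let $\hat J_i$ be the median of their $N$ recorded average costs. Then*
$$\mathbb P^\alpha_x\{|\hat J_i-J(\alpha,u_i)|>\eta\}\le e^{-N}.\tag{6}$$
*The strategy that afterwards keeps a control with the least $\hat J_i$ has mean learning time at most $2rmN$. It is $(\varepsilon_0+2\eta)$-optimal with probability at least $(1-e^{-N})^r$.*

*Proof.* Call a $u_i$-block bad if its recorded average cost differs from $J(\alpha,u_i)$ by more than $\eta$. By Lemma 1, $m$ can be chosen so that, conditionally on the past, every block has mean duration at most $2m$ and is bad with probability at most $(2e)^{-2}$.

The event in (6) requires more than $N/2$ bad blocks. A union bound over sets of blocks shows that its conditional probability, given the past at the start of the first $u_i$-block, is at most $2^N(2e)^{-N}=e^{-N}$.

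By successive conditioning, none of these $r$ events occurs with probability at least $(1-e^{-N})^r$. In that case the chosen control has cost at most $\min_iJ(\alpha,u_i)+2\eta$. ∎

## 4. Adaptive control with a pilot stage and a test

Fix $\varepsilon>\varepsilon_0$ and a continuous function $p>0$. Two families of controls are also fixed, each containing $u_1,\dots,u_r$.

- The controls used for learning form a family $\mathcal W$ of ergodic controls.
- The permitted final controls form a family $\mathcal U$ of Markov controls. For $u\in\mathcal U$, the cost (1) is required to be almost surely a constant $J(\alpha,u)$ that does not depend on the initial state.

One may always take $\mathcal U=\mathcal W=\{u_1,\dots,u_r\}$. For $u\in\mathcal U$ let
$$D_u=\{\beta\in A:J(\beta,u)>\lambda(\beta)+\varepsilon\},\qquad B_u=\overline{D_u}.$$
Let $k(\alpha,\beta,x,v)\in[0,\infty]$ be the relative entropy of $P^{\alpha,v}(x,\cdot)$ with respect to $P^{\beta,v}(x,\cdot)$, and put
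$$K(\alpha,\beta,\mu)=\int k(\alpha,\beta,x,v)\,\mu(dx,dv).\tag{7}$$
With $M_0(\alpha)$ denoting the convex hull of $\{\mu^w_\alpha:w\in\mathcal W\}$, define
$$\Gamma_p(\alpha)=\sup_{u\in\mathcal U}\ \sup_{\mu\in M_0(\alpha)}\ \inf_{\beta\in B_u}\frac{K(\alpha,\beta,\mu)}{p(\beta)}.\tag{8}$$
The convention $1/\infty=0$ is used. If some $D_u$ is empty, then $\Gamma_p=\infty$ and one can take $\tau=0$. This trivial case is excluded from the proofs.

The transition probabilities may be mutually singular, so likelihood ratios are replaced by test functions. For $f\in C(Z)$ put
$$\ell^\beta_f(x,v,y)=f(x,v,y)-\log\int e^{f(x,v,y')}P^{\beta,v}(x,dy').$$
By (C1), this function belongs to $C(A\times Z)$.

Two facts about relative entropy $H$ on Polish spaces are needed [7, Lemma 1.4.3]. First, $H(\nu|\nu')=\sup_f\{\nu(f)-\log\nu'(e^f)\}$, where $f$ ranges over bounded continuous functions. Second, $H(\mu\otimes P^\alpha|\mu\otimes P^\beta)=K(\alpha,\beta,\mu)$. They imply
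$$K(\alpha,\beta,\mu)=\sup_{f\in C(Z)}(\mu\otimes P^\alpha)(\ell^\beta_f).\tag{9}$$
Indeed, the first fact applied at each $(x,v)$ gives "$\ge$". The two facts together with Jensen's inequality give "$\le$". In particular, $K$ is jointly lower semicontinuous.

A *plan* $\sigma$ consists of a control $u\in\mathcal U$, a finite list $w_1,\dots,w_s\in\mathcal W$ with repetitions allowed, and a finite nonempty set $F\subset C(Z)$. Its *rate* is
$$\gamma_\sigma(\alpha)=\min_{\beta\in B_u}\max_{f\in F}\frac1{s\,p(\beta)}\sum_{i=1}^s\nu^{w_i}_\alpha(\ell^\beta_f).$$
By Lemma 1, the rate is continuous in $\alpha$.

**Lemma 3.** *Assume (C1) and (C3). There are plans $\sigma_1,\sigma_2,\dots$ such that $G_j=\max_{i\le j}\gamma_{\sigma_i}$ increases pointwise to $\Gamma_p$. Moreover, $\min_AG_j\uparrow\min_A\Gamma_p>0$.*

*Proof.* By (9), $\gamma_\sigma\le\Gamma_p$ for every plan. If $\gamma<\Gamma_p(\alpha)$, choose $u$ and $\mu\in M_0(\alpha)$ such that $K(\alpha,\beta,\mu)>\gamma p(\beta)$ on $B_u$. By (9), the open sets
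$$\{\beta:(\mu\otimes P^\alpha)(\ell^\beta_f)>\gamma p(\beta)\},\qquad f\in C(Z),$$
cover $B_u$. A finite subcover gives a set $F$ with
$$\min_{\beta\in B_u}\max_{f\in F}(\mu\otimes P^\alpha)(\ell^\beta_f)/p(\beta)>\gamma.$$
The left side is continuous in the weights of the convex combination $\mu$, so these weights may be taken rational. Repeating each control accordingly gives a plan with $\gamma_\sigma(\alpha)>\gamma$.

Thus $\Gamma_p=\sup_\sigma\gamma_\sigma$, and $\Gamma_p$ is lower semicontinuous. For each rational $\gamma$, countably many of the open sets $\{\gamma_\sigma>\gamma\}$ cover $\{\Gamma_p>\gamma\}$. Enumerating all the plans so selected gives $G_j\uparrow\Gamma_p$. If $\gamma<\min\Gamma_p$, the increasing open sets $\{G_j>\gamma\}$ cover $A$, so one of them equals $A$. Hence the minima converge.

It remains to prove that $\Gamma_p(\alpha)>0$. Let $u$ minimize $J(\alpha,\cdot)$ among $u_1,\dots,u_r$, and let $\mu=r^{-1}\sum_i\mu^{u_i}_\alpha$. By (C3) and continuity,
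$$J(\beta,u)-\min_iJ(\beta,u_i)\ge\varepsilon-\varepsilon_0>0\qquad(\beta\in B_u).\tag{10}$$
If $K(\alpha,\beta,\mu)=0$, the two transition operators agree $\mu$-almost everywhere. Each $\pi^{u_i}_\alpha$ is then invariant for $P^{\beta,u_i}$, so $J(\beta,u_i)=J(\alpha,u_i)$ for all $i$. By (10), $\beta\notin B_u$. Therefore the lower semicontinuous function $K(\alpha,\cdot,\mu)/p$ has a positive minimum on $B_u$. ∎

A *run* of a plan with size $N$ consists of one $w_i$-block of length $\lceil N/s\rceil$ for each $i=1,\dots,s$. Its *score* is
$$Y=\min_{\beta\in B_u}\max_{f\in F}\frac1{p(\beta)}\sum_{t\text{ recorded}}\ell^\beta_f(z_t).$$

**Lemma 4.** *Assume (C1). For a run of a fixed plan $\sigma$ started at $x\in W$,*
$$\mathbb P^\beta_x\{Y\ge y\}\le|F|e^{-yp(\beta)}\qquad(\beta\in B_u,\ y\in\mathbb R).\tag{11}$$
*As $N\to\infty$, uniformly in $\alpha\in A$ and $x\in W$, the mean duration of the run is $(1+o(1))N$, and $\mathbb E^\alpha_x|Y/N-\gamma_\sigma(\alpha)|\to0$.*

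*Proof.* Under $\beta$, the variable $\exp\ell^\beta_f(z_t)$ has conditional mean one given $\mathcal F_t$ and $v_t$. Successive conditioning, block by block, shows that the product of these variables over the recorded steps has mean one. If $Y\ge y$ and $\beta\in B_u$, this product is at least $e^{yp(\beta)}$ for some $f\in F$. Markov's inequality gives (11).

For the other assertions, apply (3) to each block and each $f\in F$, and note that $\lceil N/s\rceil/N\to1/s$. ∎

The bound (11) uses no rate of mixing. The law of large numbers is needed only to estimate the time, and this is why (A2) can be avoided.

**Theorem 2.** *Assume (C1) and (C3), and let $\varepsilon>\varepsilon_0$. There is a $p$-reliable sequence, with learning controls in $\mathcal W$ and final controls in $\mathcal U$, such that*
$$\limsup_{n\to\infty}\sup_{x\in W}\frac{\mathbb E^\alpha_x\tau_n}{n}\le\frac1{\Gamma_p(\alpha)}\qquad\text{for every }\alpha\in A,\tag{12}$$
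*and*
$$\limsup_{n\to\infty}\sup_{\alpha\in A}\sup_{x\in W}\frac{\mathbb E^\alpha_x\tau_n}{n}\le\frac1{\min_A\Gamma_p}<\infty.\tag{13}$$

*Proof.* **Step I. The strategy.** Fix $j$ with $\min G_j>0$, and fix $0<\eta\le\frac15\min G_j$. Let $F_i$ be the set of test functions of $\sigma_i$, and put
$$y_0=\max_{i\le j}\log(2|F_i|)/\min p.$$
There are three stages.

1. Run each of $\sigma_1,\dots,\sigma_j$ with size $\lceil\sqrt n\rceil$. Let $\hat\gamma_i$ be the $i$th score divided by this size. Let $\hat\sigma$ be the first plan attaining $\hat\gamma=\max_i\hat\gamma_i$.
2. Run $\hat\sigma$ with size $N=\lceil n/\max(\hat\gamma-3\eta,\eta)\rceil$. If the score is at least $n+y_0$, stop and keep the control $u$ of $\hat\sigma$.
3. Otherwise apply Theorem 1 with tolerance $(\varepsilon-\varepsilon_0)/2$. The number of blocks per control is the least odd integer not below $n\max p+\log(2r)$.

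Let $\beta$ be the true parameter, and condition on stage 1. A failure at stage 2 requires $\beta\in B_u$. By (11), its probability is at most $\frac12e^{-np(\beta)}$. By Theorem 1, the same bound holds for a failure at stage 3. Thus (2) holds for every $n$.

**Step II. The mean time.** All estimates in this step are uniform in $\alpha\in A$ and $x\in W$, with $j$ and $\eta$ fixed. The test functions are bounded, so $\hat\gamma$ is bounded independently of $n$. Hence $c_1n\le N\le n/\eta+1$ for a constant $c_1>0$. In particular, the asymptotic statements of Lemma 4 apply to stage 2 conditionally on stage 1.

By Lemma 4, the event
$$H_n=\{|\hat\gamma_i-\gamma_{\sigma_i}(\alpha)|\le\eta\text{ for all }i\le j\}$$
has probability $1-o(1)$. On this event $\hat\gamma\ge G_j(\alpha)-\eta\ge4\eta$, and therefore
$$\frac n{\hat\gamma-3\eta}\le N\le\frac n{G_j(\alpha)-4\eta}+1,\qquad\gamma_{\hat\sigma}(\alpha)\ge\hat\gamma-\eta.$$
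On $H_n$, with conditional probability $1-o(1)$, the score at stage 2 is at least
$$N(\hat\gamma-2\eta)\ge n+N\eta.$$
This exceeds $n+y_0$ for large $n$. So stage 3 is reached with probability $o(1)$, and its conditional mean duration is $O(n)$.

The first two stages have mean durations $O(\sqrt n)$ and $(1+o(1))\mathbb E^\alpha_xN$. The complement of $H_n$ contributes $o(n)$ to $\mathbb E^\alpha_xN$. Consequently,
$$\frac{\mathbb E^\alpha_x\tau_n}n\le\frac1{G_j(\alpha)-4\eta}+o(1).\tag{14}$$

**Step III. The choice of $j$.** By Lemma 3, $\min G_j>0$ for all $j\ge j_0$, say. For each such $j$, choose $\eta$ so small that $(G_j-4\eta)^{-1}\le G_j^{-1}+1/j$ on $A$. By (14), there are strictly increasing integers $n_j$ such that the $j$th construction satisfies
$$\mathbb E^\alpha_x\tau_n/n\le1/G_j(\alpha)+2/j\qquad(n\ge n_j,\ \alpha\in A,\ x\in W).$$
Use the $j$th construction for $n_j\le n<n_{j+1}$, and the $j_0$th for $n<n_{j_0}$. The resulting sequence is $p$-reliable, and Lemma 3 gives (12) and (13). ∎

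## 5. A lower bound for the learning time

In this section the controls used before $\tau$ are arbitrary. Let
$$M(\alpha)=\{\mu\in\mathcal P(E\times U):\mu P^\alpha=\mu(\,\cdot\times U)\}$$
be the set of all stationary distributions of the state and the control. Define $\Gamma^*_p(\alpha)$ by (8) with $M(\alpha)$ in place of $M_0(\alpha)$. Since $M_0(\alpha)\subset M(\alpha)$, one has $\Gamma_p\le\Gamma^*_p$.

**Lemma 5.** *Assume (C1) and (C2). The sets $M(\alpha)$ are nonempty and convex, their elements satisfy $\mu(\varphi)\le b$, and $\{(\alpha,\mu):\mu\in M(\alpha)\}$ is compact.*

*Let $g$ be continuous on $E\times U$, with $g^2\le C\varphi$. Then $\mu\mapsto\mu(g)$ is continuous on $M(\alpha)$. If $\gamma>\max_{\mu\in M(\alpha)}\mu(g)$, then for each $x$, uniformly over all strategies,*
$$\mathbb P^\alpha_x\{S_m(g)>\gamma\}\to0.\tag{15}$$

*Proof.* By (5),
$$\mathbb E^\alpha_xS_m(\varphi)\le b+V(\alpha,x)/m.\tag{16}$$
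Write $\mu\in M(\alpha)$ as $\pi\otimes w$. Stationarity under $w$ and (16) give
$$\pi(\varphi\wedge R)\le\int\min\{R,\ b+V(\alpha,x)/m\}\,\pi(dx).$$
Letting $m\to\infty$ and then $R\to\infty$ gives $\mu(\varphi)\le b$. The sets $M(\alpha)$ are therefore uniformly tight. Their graph is closed by (C1), and convexity is clear.

Let $g_R$ be the truncation of $g$ at $\pm R$. Then $|g-g_R|\le C\varphi/R$. So on $M(\alpha)$ the function $\mu(g)$ is a uniform limit of continuous functions.

Now let the strategy depend on $m$ in an arbitrary way. By (16), the laws of $S_m$ are tight. For $h\in C(E)$, the average $m^{-1}\sum_{i<m}(P^{\alpha,v_i}h(x_i)-h(x_i))$ is an average of bounded martingale differences plus $O(1/m)$. Thus every limit law of $S_m$ is carried by $M(\alpha)$, which is in particular nonempty.

Write $2\eta=\gamma-\max_{M(\alpha)}\mu(g)$, and take $R>Cb/\eta$. The closed set $\{\mu:\mu(g_R)\ge\gamma-\eta\}$ does not meet $M(\alpha)$, so the probability that it contains $S_m$ tends to zero. By (16),
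$$\limsup_m\mathbb P^\alpha_x\{S_m(g-g_R)>\eta\}\le Cb/(R\eta).$$
Letting $R\to\infty$ proves (15). ∎

Two further assumptions are made.

**(C4)** For each $(x,v)$, the measures $P^{\alpha,v}(x,\cdot)$, $\alpha\in A$, are equivalent. For each $\alpha$, the function $k(\alpha,\beta,x,v)$ is continuous in $(\beta,x,v)$, and there is a constant $C$ such that for all $\beta,x,v$,
$$\int\Big(\log\frac{dP^{\alpha,v}(x,\cdot)}{dP^{\beta,v}(x,\cdot)}\Big)^2dP^{\alpha,v}(x,\cdot)\le C\varphi(x).$$

**(C5)** The family $\mathcal U$ is compact for a pseudometric in which $J(\beta,\cdot)$ is continuous for every $\beta$.

Final controls are understood to be Borel measurable for this pseudometric. Every finite family $\mathcal U$ satisfies (C5).

**Theorem 3.** *Assume (C1), (C2), (C4) and (C5). Every $p$-reliable sequence with final controls in $\mathcal U$ satisfies*
$$\mathbb P^\alpha_x\{\tau_n\le tn\}\to0\qquad(\alpha\in A,\ x\in W,\ 0<t<1/\Gamma^*_p(\alpha)).\tag{17}$$
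*In particular, $\liminf_n\mathbb E^\alpha_x\tau_n/n\ge1/\Gamma^*_p(\alpha)$.*

*Proof.* Choose $\gamma>\Gamma^*_p(\alpha)$ with $\gamma t<1$, and fix $u\in\mathcal U$. By (C4), $k^2\le C\varphi$. Lemma 5 shows that $K(\alpha,\beta,\cdot)$ is continuous on $M(\alpha)$. Dominated convergence shows that $K(\alpha,\cdot,\mu)$ is continuous for $\mu\in M(\alpha)$.

Since $D_u$ is dense in $B_u$, every $\mu\in M(\alpha)$ satisfies $K(\alpha,\beta,\mu)<\gamma p(\beta)$ for some $\beta\in D_u$. By the compactness of $M(\alpha)$, finitely many points $\beta_1,\dots,\beta_s\in D_u$ suffice. The set
$$\big\{\big(K(\alpha,\beta_j,\mu)/p(\beta_j)\big)_{j\le s}:\mu\in M(\alpha)\big\}$$
is compact, convex and disjoint from $[\gamma,\infty)^s$. Strict separation gives a probability vector $(\rho_j)$ such that
$$\max_{\mu\in M(\alpha)}\sum_j\rho_j\frac{K(\alpha,\beta_j,\mu)}{p(\beta_j)}<\gamma.\tag{18}$$

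Put $m=\lfloor tn\rfloor$ and
$$\Lambda^j_m=\sum_{i<m}\log\frac{dP^{\alpha,v_i}(x_i,\cdot)}{dP^{\beta_j,v_i}(x_i,\cdot)}(x_{i+1}).$$
The rule for choosing the controls does not depend on the parameter. Hence $\exp\Lambda^j_m$ is the density of $\mathbb P^\alpha_x$ with respect to $\mathbb P^{\beta_j}_x$ on $\mathcal F_m$.

Under $\alpha$, the difference $\Lambda^j_m-\sum_{i<m}k(\alpha,\beta_j,x_i,v_i)$ is a martingale. By (C4) and (16), its variance is $O(m)$, uniformly over strategies. Together with (15) and (18), this gives
$$\mathbb P^\alpha_x\Big\{\sum_j\rho_j\Lambda^j_m/p(\beta_j)>\gamma m\Big\}\to0.$$
So, with probability $1-o(1)$, the inequality $\Lambda^j_m\le\gamma m\,p(\beta_j)$ holds for at least one $j$.

By (C5), the set $O_u=\{u'\in\mathcal U:\beta_1,\dots,\beta_s\in D_{u'}\}$ is an open neighborhood of $u$. The event $\{\tau_n\le m,\ \hat u_n\in O_u\}$ belongs to $\mathcal F_m$ and is a failure under each $\beta_j$. By (2) and a change of measure,
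$$\mathbb P^\alpha_x\{\tau_n\le m,\ \hat u_n\in O_u\}\le o(1)+\sum_{j\le s}e^{(\gamma m-n)p(\beta_j)}\to0.$$
Finitely many of the sets $O_u$ cover $\mathcal U$, which proves (17). ∎

## 6. Examples

It is first shown that the bounds of Sections 4 and 5 coincide for a large class of models with densities.

**(C6)** There is a $\sigma$-finite measure $\zeta$ such that $P^{\alpha,v}(x,dy)=a(\alpha,x,v,y)\zeta(dy)$, where $a$ is Borel and is continuous in $(x,v)$. For every $\alpha$ and every Markov control $w$, the operator $P^{\alpha,w}$ has at most one invariant probability measure.

The uniqueness is automatic if $a>0$, because two invariant probability measures then cannot be mutually singular.

**Theorem 4.** *Assume (C1), (C2) and (C6), with $W\supset\{\varphi\le b+1\}$. Then the following hold.*

(i) *Every continuous Markov control is ergodic, $\lambda(\alpha)=\min_{\mu\in M(\alpha)}\mu(c)$, and (C3) holds for every $\varepsilon_0>0$.*

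(ii) *The family of all Markov controls can be taken as $\mathcal U$, and it satisfies (C5).*

(iii) *If $\mathcal W$ is the family of all continuous Markov controls, then $\Gamma_p=\Gamma^*_p$ for every choice of $\mathcal U$.*

*Proof.* After passing to an equivalent measure, $\zeta$ may be assumed to be a probability measure. The following implication is used twice:
$$\mu_j\to\mu\text{ weakly}\quad\Longrightarrow\quad\|\mu_jP^\alpha-\mu P^\alpha\|_{\rm var}\to0.\tag{19}$$
To prove it, put $h_j(y)=\int a(\alpha,x,v,y)\mu_j(dx,dv)$, and define $h$ from $\mu$ in the same way. Since $a$ is nonnegative and continuous in $(x,v)$, one has $\liminf h_j\ge h$. By dominated convergence, $\zeta((h-h_j)^+)\to0$. Both functions integrate to one, so (19) follows.

**Step I. The ergodic theorem.** Fix $\alpha$, a Markov control $w$ and an initial state $x$. Let $\mu_m=\mathbb E^{\alpha,w}_xS_m$, with state marginal $\pi_m$. By (16), a subsequence of $(\mu_m)$ converges to some $\mu$. Moreover,
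$$\mu_mP^\alpha=\pi_mP^{\alpha,w},\qquad\|\pi_mP^{\alpha,w}-\pi_m\|_{\rm var}\le2/m.$$
By (19), along this subsequence $\pi_m$ converges in variation to $\mu P^\alpha$, which is therefore invariant. By (C6) it is the unique invariant probability measure. Denote it by $\pi^w_\alpha$, and put $\mu^w_\alpha=\pi^w_\alpha\otimes w$.

Let $h(y)$ be the probability that $S_m\to\mu^w_\alpha$ when the process starts from $y$. Uniqueness makes the stationary chain ergodic, so Birkhoff's theorem gives $\pi^w_\alpha(h)=1$. The event is shift invariant, so $h=P^{\alpha,w}h$. Along the subsequence, therefore, $h(x)=\pi_m(h)\to1$.

Thus every Markov control satisfies (E1) and has the constant cost $J(\alpha,w)=\mu^w_\alpha(c)$. By Lemma 2, the continuous ones are ergodic. Disintegration shows that $M(\alpha)$ consists exactly of the measures $\mu^w_\alpha$.

**Step II. Continuity in the control.** Let $w_j\to w$ mean that $\zeta\otimes w_j\to\zeta\otimes w$ weakly. This makes the Markov controls a compact pseudometric space, since the probability measures on $E\times U$ with marginal $\zeta$ form a compact set. Approximation in $L^1(\zeta)$ by bounded continuous functions shows that $w_j\to w$ implies $\pi\otimes w_j\to\pi\otimes w$ for every probability measure $\pi\ll\zeta$.

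Suppose that $w_j\to w$ and that $\mu^{w_j}_\alpha\to\mu$ along a subsequence. By (19), the measures $\pi^{w_j}_\alpha=\mu^{w_j}_\alpha P^\alpha$ converge in variation to $\pi=\mu P^\alpha\ll\zeta$. Hence $\mu=\pi\otimes w$, and $\pi$ is invariant under $w$. So $\mu=\mu^w_\alpha$. Since $M(\alpha)$ is compact, $w\mapsto\mu^w_\alpha$ is continuous. This proves (ii).

**Step III. Approximation by continuous controls.** Given $w$, take a locally finite continuous partition of unity $(\chi_l)$ whose supports have diameter at most $1/j$. Define
$$w_j(\cdot|x)=\sum_l\chi_l(x)\bar w_l,\qquad\bar w_l=\frac1{\zeta(\chi_l)}\int\chi_l(y)w(\cdot|y)\,\zeta(dy),$$
with an arbitrary $\bar w_l\in\mathcal P(U)$ when $\zeta(\chi_l)=0$. The control $w_j$ is continuous. The integrals of a bounded $1$-Lipschitz function against $\zeta\otimes w_j$ and $\zeta\otimes w$ differ by at most $1/j$. Hence $w_j\to w$.

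By Step II, the measures $\mu^w_\alpha$ with continuous $w$ are dense in $M(\alpha)$. The function $\mu\mapsto\min_{\beta\in B_u}K(\alpha,\beta,\mu)/p(\beta)$ is lower semicontinuous, by (9) and the compactness of $B_u$. Its supremum over a dense subset of $M(\alpha)$ therefore equals its supremum over $M(\alpha)$. This proves (iii).

**Step IV. The finite family.** By (15) with $g=-c$, every strategy has cost (1) at least $\min_{M(\alpha)}\mu(c)$ almost surely. By Step I a Markov control attains this value, so it equals $\lambda(\alpha)$. The compactness of the graph in Lemma 5 makes $\lambda$ lower semicontinuous.

By Lemma 1, the set $\{\alpha:J(\alpha,w)<\lambda(\alpha)+\varepsilon_0\}$ is then open for each continuous $w$. By Step III these sets cover $A$. A finite subcover gives (C3). ∎

Theorems 2, 3 and 4 together give the exact result.

**Corollary 1.** *Assume (C1), (C2), (C4) and (C6), with $W\supset\{\varphi\le b+1\}$, and let $\varepsilon>0$. Let $\mathcal W$ be the family of all continuous Markov controls. Let $\mathcal U$ be either the family of all Markov controls or a finite family satisfying (C3) with $\varepsilon_0<\varepsilon$. For every continuous $p>0$ there is a $p$-reliable sequence such that*
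$$\lim_{n\to\infty}\frac{\mathbb E^\alpha_x\tau_n}n=\frac1{\Gamma_p(\alpha)}\qquad(\alpha\in A,\ x\in W).$$
*No $p$-reliable sequence with final controls in $\mathcal U$ has a smaller lower limit at any $(\alpha,x)$.*

*A $p$-reliable sequence with final controls in $\mathcal U$ and $\sup_{\alpha\in A,\,x\in W}\mathbb E^\alpha_x\tau_n\le(1+o(1))n$ exists if and only if $\Gamma_p\ge1$ on $A$. In particular, the best constant exponent per unit of mean learning time is*
$$p^*=\min_{\alpha\in A}\ \sup_{u\in\mathcal U}\ \sup_{\mu\in M(\alpha)}\ \inf_{\beta\in B_u}K(\alpha,\beta,\mu).$$

The first two models below are those of [6].

**Model I.** The space $E$ is compact, $\zeta$ is a probability measure, and the density $a$ is positive and jointly continuous. Then (C1) and (C6) hold, and (C2) holds with $V=0$ and $\varphi=b=1$. The log-likelihood ratios are bounded and continuous, which gives (C4). So Corollary 1 applies.

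**Model II.** Let $E=\mathbb R^d$ and
$$x_{i+1}=f(x_i,\alpha,v_i)+g(x_i)\xi_i,$$
where $f$, $g$ and $g^{-1}$ are bounded and continuous and the $\xi_i$ are independent standard Gaussian vectors. Then (C1) and (C6) hold, and (C2) holds with $V=|x|^2$ and $\varphi=1+|x|^2$. Under $\alpha$, the one-step log-likelihood ratio is Gaussian with mean
$$k(\alpha,\beta,x,v)=\tfrac12\big|g^{-1}(x)\big(f(x,\alpha,v)-f(x,\beta,v)\big)\big|^2$$
and variance $2k$. This gives (C4), so Corollary 1 applies. The parameter may be infinite dimensional. For example, $A$ may consist of all drifts with a given bound and a given Lipschitz constant, with the topology of locally uniform convergence.

The gain over [6] can be of a different order in $\varepsilon$. Take $d=1$, $g=1$, $f=\alpha-v$, $A=U=[-1,1]$ and $c=1-\cos x$. Under $\beta$, the constant control $u\equiv\alpha$ has excess cost $e^{-1/2}(1-\cos(\beta-\alpha))$. Hence, for $\beta\in B_u$,
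$$K(\alpha,\beta,\mu)=\tfrac12(\beta-\alpha)^2\ge1-\cos(\beta-\alpha)\ge e^{1/2}\varepsilon,$$
and so $p^*\ge e^{1/2}\varepsilon$ when all Markov final controls are permitted.

On the other hand, an $\varepsilon$-optimal family of constant controls has size $r$ of order at least $\varepsilon^{-1/2}$. Under a constant control the states $x_1,x_2,\dots$ are independent and identically distributed. By Cramér's theorem, the exponent for a deviation $\varepsilon$ of the average cost is $O(\varepsilon^2)$. For such a family, the bound of [6, Theorem 7] thus gives only $O(\varepsilon^{5/2})$ per unit of time.

**Model III.** Let $E=\{+,-,0,1,2,\dots\}$ be discrete, and let $U=\{-1,1\}$ and $A=\{-\frac12,\frac12\}$. Let $(q_j)_{j\ge1}$ be the probability distribution proportional to $j^{-3}$. The transitions are as follows.

- From $0$ the process moves to $\pm$ with probability $(1\pm\alpha v)/4$, and to $j\ge1$ with probability $q_j/2$.
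- From $\pm$ it moves to $0$.
- From $j\ge1$ it moves to $j-1$.

The cost is $1$ in the state $+$ and $0$ elsewhere.

Assumptions (C1), (C4) and (C6) are immediate. For (C2), take $\varphi=1$ and $V=0$ on $\{+,-,0\}$, and
$$\varphi(j)=1+\sqrt j,\qquad V(j)=\sum_{i=1}^j\varphi(i),\qquad b=1+\tfrac12\sum_jq_jV(j)<\infty.$$

Under every control, the mean return time to $0$ is $\kappa=\frac32+\frac12\sum_jjq_j$. A Markov control with mean action $\bar v$ at $0$ has cost $(1+\alpha\bar v)/(4\kappa)$, and $\lambda=1/(8\kappa)$. Its excess costs under the two parameters add up to $1/(4\kappa)$. Fix $0<\varepsilon<1/(8\kappa)$. Then no Markov control is $\varepsilon$-optimal for both parameters.

The entropy $k(\alpha,-\alpha,x,v)$ equals $\frac14\log3$ at $x=0$ and vanishes elsewhere. Corollary 1 therefore gives
$$p^*=\frac{\log3}{4\kappa}>0.$$

Now let a strategy start from $0$ and satisfy $\tau\le n$. On the event $\{x_1\ge n\}$, the two parameters induce the same measure on $\mathcal F_n$. The two failure probabilities consequently add up to at least $\frac12\sum_{j\ge n}q_j$, which is of order $n^{-2}$.

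Finally, consider the strategy of [6] with the two constant controls and the return set $\{0\}$. With probability at least $(\frac12\sum_{j\ge n}q_j)^2$, both trials record zero cost. Any rule for breaking this tie is wrong with probability at least $1/2$ under one of the parameters. The worst case failure probability of that strategy is thus at least of order $n^{-4}$. So (A2) cannot simply be omitted from [6, Theorem 7], whereas the strategy of Theorem 2 has failure probability at most $e^{-np^*}$ with mean learning time $(1+o(1))n$.
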